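\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\Load}{\mathsf{Load}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}

\title{An $O(T^{0.5906})$ Bound on the Calibration Error\\ in Sequential Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster announces a probability for each of $T$ adversarially chosen bits and is scored by the $L_1$ calibration error. The optimal expected error is $T^{\gamma^*+o(1)}$ for an exponent $\gamma^*$ whose value has been open since the work of Foster and Vohra (1998). The best previous bounds are $0.58008<\gamma^*<0.60791$.

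We give an explicit polynomial-time forecaster with error $O(T^{0.5906})$, which closes more than $60\%$ of this gap. The precise exponent is $\cos^2(\pi H/2)$, where $H\approx0.442$ solves $(2+H)\sin^2(\pi H/2)=1$. For the underlying sign preservation game, we show that at most $\widetilde O\bigl(n^{H\sin^2(\pi H/2)}m^{\cos^2(\pi H/2)}\bigr)$ signs survive $m$ moves on $n$ cells, for every $H\in(0,1/2]$.

Both results come from one potential function, the expected maximum of a height profile perturbed by a Gaussian walk with Hurst exponent $H$. Its growth is controlled by Gaussian hypercontractivity and the angle between the past and the future of the walk. The proof needs no computer assistance.
\end{abstract}

\section{Introduction}

In the forecasting problem of Foster and Vohra~\cite{FV98}, a forecaster and an adversary interact for $T$ steps. In step $t$ the forecaster draws a prediction $p_t\in[0,1]$ and the adversary chooses an outcome $x_t\in\{0,1\}$. The adversary knows the history and the forecaster's algorithm, but does not see the current draw. The forecaster would like each value $\alpha$ that it predicts to be followed by a one an $\alpha$ fraction of the time. Its failure to do so is measured by the $L_1$ calibration error, or ECE:
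\[
    \ECE(x,p)\coloneqq\sum_{\alpha\in\{p_1,\ldots,p_T\}}\Bigl|\sum_{t:\,p_t=\alpha}(x_t-\alpha)\Bigr|.
\]

Qiao and Zheng~\cite{QZ24} studied a relaxation of the ECE, the $L_1$ distance from $p$ to the nearest perfectly calibrated sequence. They proved that this distance can be kept at $O(\sqrt T)$, a rate now known to be optimal~\cite{JG26}. They also showed how much a forecaster can gain by biasing its predictions on purpose. Against fair coins, a forecaster that uses later steps to cancel earlier errors has polylogarithmic distance, while the honest forecaster has distance $\Theta(\sqrt T)$.

For the ECE itself, the limits of such cancellation are not understood, and the optimal rate is still unknown. The minimax expected error has the form $T^{\gamma^*+o(1)}$~\cite{Zou26,Noa26}, and the best bounds on the exponent, due to Noarov~\cite{Noa26}, are
\begin{equation}\label{eq:known}
    0.58008<\gamma^*<0.60791.
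\end{equation}
The forecaster's difficulty is that it must choose a direction in which to err. An error caused by predicting too low can be cancelled if the probability of a one later falls. An error caused by predicting too high can be cancelled if that probability later rises. The forecaster has to commit before it knows which will happen. This leads to two questions.

\begin{question}\label{q:rate}
    How small can the forecaster make the ECE on $T$ adversarial outcomes?
\end{question}

\begin{question}\label{q:potential}
    Is there an explicit potential function that tells the forecaster in which direction to err?
\end{question}

\subsection{Overview of the Results}

For $H\in(0,1/2]$, write $\gamma(H)\coloneqq\cos^2(\pi H/2)$. Let $H_0$ be the unique solution in $(0,1/2)$ of
\begin{equation}\label{eq:H0}
    (2+H)\cdot(1-\gamma(H))=1,
\end{equation}
and let $\gamma_0\coloneqq\gamma(H_0)$. Numerically, $H_0\approx0.4421$ and $\gamma_0\approx0.5905$.

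\paragraph{A smaller calibration error.} The main result makes progress on Question~\ref{q:rate}.

\begin{theorem}\label{thm:main}
    There is a randomized polynomial-time forecaster such that, for every $T\ge2$ and every adversary,
    \[
        \ECE(x,p)=O\bigl(T^{\gamma_0}\log^3T\bigr)=O\bigl(T^{0.5906}\bigr)
    \]
    with probability at least $1-2/T$, and also in expectation. In particular, $\gamma^*\le\gamma_0<0.5906$.
\end{theorem}

The theorem shortens the interval in~\eqref{eq:known} from about $0.0278$ to about $0.0105$. It does not determine $\gamma^*$. Running time is counted in real arithmetic operations and Gaussian samples (Appendix~\ref{app:efficient}).

\paragraph{New bounds for sign preservation.} The choice of direction is abstracted by the \emph{sign preservation game with reuse}~\cite{QV21,DDF25}, which is defined in Section~\ref{sec:prelim}. Let $S(n,m)$ be its value with $n$ cells and $m$ moves.

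\begin{theorem}\label{thm:spr}
    For every $H\in(0,1/2]$ there is a constant $C_H$ such that, with $\gamma=\gamma(H)$ and for all $n,m\ge1$,
    \[
        S(n,m)\le C_H\cdot n^{H(1-\gamma)}\,m^{\gamma}\,(\ln 2m)^{1/4}.
    \]
\end{theorem}

For example, $H=1/2$ gives $S(n,n)=\widetilde O(n^{3/4})$. The exponent of $S(n,n)$ is known to exceed $0.709$~\cite{Zou26}. The upper bound on it that follows from~\eqref{eq:known} and Equation~\eqref{eq:zou} below is $0.824$.

\paragraph{A Gaussian potential.} Both theorems follow from a positive answer to Question~\ref{q:potential}. Every cell $i$ carries a height $h_i$, and the potential is
\[
    V=\E\Bigl[\max_i\,(h_i+\sigma Z_i)\Bigr],
\]
where $\sigma>0$ and $Z$ is a discrete analogue of fractional Brownian motion. The marginal contribution of cell $i$ to this maximum can be computed by scanning the cells from the left, or from the right. These two numbers serve as the cell's budgets for positive and for negative error. To make room for a new error we raise $h_i$, and we err in the direction whose budget grows faster. Theorem~\ref{thm:ledger} states the resulting guarantee.

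\subsection{Related Work}

\paragraph{Rates for the ECE.} The classical upper bound is $O(T^{2/3})$~\cite{FV98,Har22}, and fair coins force $\Omega(\sqrt T)$. Qiao and Valiant~\cite{QV21} introduced sign preservation and used it to prove a lower bound of $\Omega(T^{0.528})$. Dagan, Daskalakis, Fishelson, Golowich, Kleinberg and Okoroafor~\cite{DDF25} added reuse to the game. They raised the lower exponent to $0.54389$ and were the first to bring the upper exponent below $2/3$. Zhang~\cite{Zha26} obtained such an exponent in polynomial time, and Dai and Fishelson~\cite{DF26} gave the explicit value $0.66295$. Chen~\cite{Che26} then placed $\gamma^*$ in $[0.5548,0.6558]$, Zou~\cite{Zou26} in $[0.5711,0.6379]$, and Noarov~\cite{Noa26} in the interval~\eqref{eq:known}. The upper bounds of~\cite{DDF25,DF26,Che26,Zou26} use strategies that recursively halve the row of cells. That of~\cite{Noa26} uses an entropy formula for $\gamma^*$.

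\paragraph{From sign preservation to calibration.} Zou~\cite{Zou26} and Noarov~\cite{Noa26} proved that the game determines the calibration exponent. In the form of~\cite[Theorem~1]{Zou26},
\begin{equation}\label{eq:zou}
    \gamma^*=\max_{\theta\ge0}\frac{1+s(\theta)}{2+\theta},
    \qquad\text{where}\quad s(\theta)=\lim_{n\to\infty}\log_nS(n,\lfloor n^\theta\rfloor).
\end{equation}
Theorem~\ref{thm:spr} with $H=H_0$ gives $s(\theta)\le2\gamma_0-1+\gamma_0\theta$, so $\gamma^*\le\gamma_0$ also follows from Theorem~\ref{thm:spr} and~\eqref{eq:zou}. Noarov's anytime forecaster attains the exponent $\gamma^*$ in logarithmic time per step, and therefore inherits the new bound.

We do not use these results in our proofs, since the potential allows a short direct construction. The design of that construction does owe much to earlier work. Cancelling old errors before creating new ones, on dyadic grids, goes back to~\cite{DDF25}. Tracking realized errors, with a deliberate drift that keeps their noise in check, is taken from~\cite{Che26}. Letting a coarse cell pay for the noise in its children is taken from~\cite{Zou26}. We avoid the minimax theorem by combining defensive forecasting~\cite{VTS05} with the two-point randomization of Foster~\cite{Fos99}. The contribution of this paper is the potential and its analysis.

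\paragraph{Distance from calibration.} The distance studied in~\cite{QZ24} was introduced for the offline setting by B\l{}asiok, Gopalan, Hu and Nakkiran~\cite{BGHN23}. Arunachaleswaran, Collina, Roth and Shi~\cite{ACRS25} reached $O(\sqrt T)$ with a simple deterministic forecaster, and Ji and Gu~\cite{JG26} proved the matching lower bound.

\paragraph{Gaussian tools.} Expected maxima of perturbed scores are the standard potentials behind Follow the Perturbed Leader~\cite{Han57,KV05,ALST14}. Our perturbation is built from fractionally differenced white noise~\cite{GJ80,Hos81}. We bound the correlation between its past and its future by the method of Helson and Szeg\H{o}~\cite{HS60}, and pass from correlations to probabilities by Nelson's hypercontractive inequality~\cite{Nel73}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} defines the game and a data structure, the \emph{ledger}, through which the potential is used. Section~\ref{sec:overview} explains the proofs informally, and Section~\ref{sec:discussion} lists open problems. Section~\ref{sec:ledger} constructs the ledger and proves Theorem~\ref{thm:spr}. Section~\ref{sec:upper} proves Theorem~\ref{thm:main}. Two routine Gaussian lemmas and the implementation are in the appendices.

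\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and $y^+=\max\{y,0\}$. The symbol $C_H$ denotes a constant that depends only on $H$ and may change between occurrences. Given $H\in(0,1/2]$, we use the parameters
\[
    \rho\coloneqq\cos(\pi H)\in[0,1),\qquad
    \beta\coloneqq\frac{1-\rho}{1+\rho}\in(0,1],\qquad
    \gamma=\gamma(H)=\frac{1+\rho}{2}=\frac1{1+\beta}.
\]

\paragraph{The value of $\gamma_0$.} The left-hand side of~\eqref{eq:H0} increases from $0$ to $5/4$ on $[0,1/2]$, so $H_0$ is well defined. At $H=0.4425$ we have $\rho=\sin(0.0575\pi)\le0.0575\pi<0.1807$, and the left-hand side exceeds $2.4425\cdot0.8193/2>1$. Hence $H_0<0.4425$, and
\[
    \gamma_0=1-\frac1{2+H_0}<1-\frac1{2.4425}<0.5906.
\]

\paragraph{Sign preservation with reuse.} A \emph{pointer} and a \emph{labeler} play on a row of $n$ cells, all empty at first. In each move, the pointer either ends the game or names an empty cell $i$. The labeler may erase any plus signs to the right of $i$ and any minus signs to the left of $i$. It then writes a sign of its choice in cell $i$. The value $S(n,m)$ is the largest number of signs that the pointer can force to be present at the end, using at most $m$ moves.

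\paragraph{Ledgers.} In the following fractional version of the game, a cell can be named many times and holds a budget for each sign.

\begin{definition}[Ledger]\label{def:ledger}
    A \emph{ledger} with $n$ cells and threshold $c\ge1$ maintains \emph{capacities} $a_i,b_i\ge0$ for $i\in[n]$, all initially zero. A request at cell $i$ is \emph{legal} if $\min\{a_i,b_i\}\le2c$. On a legal request at $i$, the ledger updates the capacities and returns a sign, subject to two rules.
    \begin{itemize}
        \item[(L1)] Each of $a_i$ and $b_i$ increases by an amount in $[0,2]$. If the sign is $+$, then $a_i$ increases by at least $1$. If the sign is $-$, then $b_i$ increases by at least $1$.
        \item[(L2)] For $j<i$, the capacity $a_j$ is unchanged and $b_j$ does not increase. For $j>i$, the capacity $b_j$ is unchanged and $a_j$ does not increase.
    \end{itemize}
    The \emph{load} of the ledger is $\sum_{i=1}^n(a_i+b_i)$.
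\end{definition}

Rule (L2) mirrors the erasure rule: plus capacity can be lost only to the right of a request, and minus capacity only to its left. The factors of $2$ leave room for approximate computation.

\paragraph{Hypercontractivity.} The only external theorem needed for the error bound is Nelson's inequality~\cite{Nel73}, in its two-function form. If $\xi,\xi'$ are jointly Gaussian standard normal variables with correlation in $[0,\rho]$, then for all measurable $f,g\ge0$,
\begin{equation}\label{eq:nelson}
    \E[f(\xi)g(\xi')]\le\E\bigl[f(\xi)^{1+\rho}\bigr]^{\frac1{1+\rho}}\cdot\E\bigl[g(\xi')^{1+\rho}\bigr]^{\frac1{1+\rho}}.
\end{equation}

\section{Proof Overview}\label{sec:overview}

This section is informal and ignores constants and logarithms.

\subsection{From Calibration to Ledgers}

Suppose for now that the forecaster knows the conditional mean $\mu_t$ of $x_t$. Divide $[0,1]$ into $N$ equal cells. When $\mu_t$ lies in cell $i$, the forecaster sends a request at $i$ to a ledger. It predicts slightly to the left of the cell if the answer is $+$, and slightly to the right if the answer is $-$. This adds an expected error of about $1/N$, with the chosen sign. A positive error to the right of $\mu_t$, or a negative error to its left, can be reduced by predicting the same value again, and the forecaster always does this first. Capacity therefore disappears only after the corresponding error has been cancelled. The total deliberate error is at most the load divided by $N$.

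A drift of $1/N$ per step overtakes the randomness of the outcomes after $N^2$ steps. Until then, an error of size $N$ and of either sign may appear. To pay for it, we use all dyadic resolutions at once, and we use a cell only if \emph{both} capacities of its parent are at least of order $N^2$. Whichever sign the noise has, the parent's capacity of that sign covers it, and that capacity stays in place for as long as the error does. So resolution $N$ needs a ledger with $N$ cells, threshold $N^2$, and $T$ requests.

Finally, the analysis uses $\mu_t$ only through polynomially many concentration inequalities. A betting argument produces online a sequence of \emph{hints} that satisfies them, so the true means are not needed.

\subsection{A Random Walk Gives $T^{3/5}$}

Let $Z$ be a Gaussian random walk and let $Y_i=h_i+\sigma Z_i$. Define $a_i$ as the expected amount by which $Y_i$ exceeds everything to its left, and $b_i$ as the expected amount by which it exceeds everything to its right. The sums $\sum_ia_i$ and $\sum_ib_i$ telescope, and each is at most $V=\E[\max_iY_i]$. Raising $h_i$ obeys (L2) automatically.

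As $h_i$ rises, $a_i$ grows at rate $F=\Pr[Y_i\text{ beats the left}]$ and $b_i$ grows at rate $G=\Pr[Y_i\text{ beats the right}]$. The potential grows at rate $J=\Pr[Y_i\text{ beats both}]$. The increments of $Z$ on the two sides of $i$ are independent, so
\[
    J=F\cdot G.
\]
One unit of the faster-growing capacity thus costs only $\min\{F,G\}$ units of potential. On a legal request one capacity is at most $c$. Since the noise is smooth at scale $\sigma$, this forces $\min\{F,G\}\lesssim c/\sigma$.

The potential starts at $\sigma\sqrt n$, so after $m$ requests it is at most $\sigma\sqrt n+mc/\sigma$. The best $\sigma$ gives load $n^{1/4}\sqrt{mc}$, and hence error $N^{1/4}\sqrt T$ at resolution $N$. Stopping at $N=T^{2/5}$, where rounding costs only $T/N$, gives error $T^{3/5}$.

\subsection{Negatively Correlated Increments Give $T^{0.5906}$}

The initial cost $\sigma\sqrt n$ falls to $\sigma n^H$ if the walk has Hurst exponent $H<1/2$. The price is that the two sides of a cell are no longer independent. We show that the correlation between any two linear statistics, one from each side, is at most $\rho=\cos(\pi H)$. Hypercontractivity then gives
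\[
    J\le(F\cdot G)^{1/(1+\rho)}
\]
for every height profile. A request now costs $(c/\sigma)^\beta$, and the best $\sigma$ gives load $m^\gamma(cn^H)^{1-\gamma}$. The error at resolution $N$ becomes
\[
    T^\gamma\cdot N^{(2+H)(1-\gamma)-1}.
\]
Equation~\eqref{eq:H0} selects the value of $H$ for which this does not depend on $N$.

\section{Discussion and Open Problems}\label{sec:discussion}

\paragraph{The exact exponent.} We now have $0.58008<\gamma^*<0.5906$, and we do not expect $\gamma_0$ to be the answer. The hypercontractive inequality holds for arbitrary events, and we apply it to the worst height profile at every request. A sharper analysis could use the special form of the events, or show that bad profiles cannot occur too often.

\paragraph{Other perturbations.} The proof uses only three features of $Z$: its range, its smoothness, and an inequality $J\le(FG)^r$. A non-Gaussian process might trade these off better. The following heuristic suggests a limit. When all heights are equal, a typical cell is the overall maximum with probability about $1/n$, and a one-sided record with probability about $n^{H-1}$ (see~\cite{Mol99} for fractional Brownian motion). This would force $r\le1/(2-2H)$, which corresponds to the exponent $2-\sqrt2\approx0.5858$. Is there a perturbation that attains it?

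\paragraph{More than two outcomes.} The two capacities of a cell come from the two linear orders on an interval. Is there a useful analogue for predictions in a simplex, where errors are vectors?

\section{Proof of the Ledger Bound}\label{sec:ledger}

This section proves the following guarantee.

\begin{theorem}\label{thm:ledger}
    Let $H\in(0,1/2]$ and $\gamma=\gamma(H)$. For all $n,m,c\ge1$, there is a ledger with $n$ cells and threshold $c$ whose load, after any sequence of at most $m$ legal requests, is at most
    \[
        C_H\cdot m^\gamma\cdot\Bigl(c\,n^H\sqrt{\ln2m}\Bigr)^{1-\gamma}.
    \]
\end{theorem}

We first deduce the bound for sign preservation.

\begin{proof}[Proof of Theorem~\ref{thm:spr}]
    The labeler runs this ledger with $c=1$. When the pointer names cell $i$, the labeler erases every sign that it is allowed to erase. If a request at $i$ is legal, it makes the request and writes the returned sign. Otherwise $a_i,b_i>2$, and it writes $+$ without making a request.

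    We claim that $a_j\ge1$ whenever cell $j$ holds a plus, and $b_j\ge1$ whenever it holds a minus. For the new sign, this follows from (L1) or from $a_i>2$. An older plus that was not erased lies to the left of $i$, and an older minus lies to the right, so their capacities are unchanged by (L2). Hence the number of signs never exceeds the load. The theorem follows because $(1-\gamma)/2\le1/4$.
\end{proof}

\subsection{The Perturbation}

For a function $f$ on the unit circle, let $\int f$ denote $\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{\rmi\theta})\,\rmd\theta$. Set $w(z)\coloneqq|1-z|^{1-2H}$. Let $X_1,\ldots,X_{n+1}$ be centered jointly Gaussian variables with
\[
    \Cov(X_j,X_k)=\int z^{k-j}\,w.
\]
These numbers are real and symmetric in $j,k$ because $w(\bar z)=w(z)$. They form a covariance matrix because, for real coefficients $u_k$,
\begin{equation}\label{eq:isometry}
    \sum_{j,k}u_ju_k\Cov(X_j,X_k)=\int\Bigl|\sum_ku_kz^k\Bigr|^2w\ge0.
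\end{equation}
Define $Z_0\coloneqq0$ and $Z_j\coloneqq X_1+\cdots+X_j$. For $H=1/2$ this is the ordinary Gaussian random walk.

\begin{lemma}\label{lem:noise}
    The following hold for every $i\in[n]$.
    \begin{itemize}
        \item[(a)] $\Var(Z_{n+1})\le C_H\,n^{2H}$.
        \item[(b)] If $U$ is a linear combination of $X_1,\ldots,X_i$ and $U'$ is a linear combination of $X_{i+1},\ldots,X_{n+1}$, then $|\Cov(U,U')|\le\rho\sqrt{\Var(U)\Var(U')}$.
        \item[(c)] The conditional variance of $Z_i$ given $(Z_j)_{j\ne i}$ is at least $1/2$.
    \end{itemize}
\end{lemma}

\begin{proof}
    \textbf{Part (a).} For $z=e^{\rmi\theta}$ with $|\theta|\le\pi$, we have $|1-z^{n+1}|\le\min\{2,(n+1)|\theta|\}$ and $|1-z|\ge2|\theta|/\pi$. By~\eqref{eq:isometry},
    \[
        \Var(Z_{n+1})=\int\frac{|1-z^{n+1}|^2}{|1-z|^{1+2H}}
        \le C_H\int_0^\infty\frac{\min\{4,(n+1)^2\theta^2\}}{\theta^{1+2H}}\,\rmd\theta
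        \le C_H\,n^{2H}.
    \]
    The last step rescales $\theta$ by $n+1$. The rescaled integral converges because $0<H<1$.

    \paragraph{Part (b).} Write $U=\sum_{k\le i}u_kX_k$ and $U'=\sum_{k>i}u_kX_k$, and define the polynomials
    \[
        A(z)\coloneqq\sum_{k\le i}u_kz^{i-k},\qquad B(z)\coloneqq\sum_{k>i}u_kz^{k-i}.
    \]
    Then $B(0)=0$, $\Var(U)=\int|A|^2w$, $\Var(U')=\int|B|^2w$, and $\Cov(U,U')=\int ABw$.

    The principal branch of $f(z)\coloneqq(1-z)^{1-2H}$ is analytic in the open unit disc and continuous on the closed disc. Since $1-z$ has nonnegative real part, on the circle we can write $f=we^{\rmi v}$, where $v$ is real and $|v|\le\phi\coloneqq(1-2H)\pi/2$. The mean value property gives $\int ABf=A(0)B(0)f(0)=0$. Subtracting $\cos\phi$ times this integral,
    \[
        \Cov(U,U')=\int ABw\cdot\bigl(1-e^{\rmi v}\cos\phi\bigr).
    \]
    The last factor satisfies
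    \[
        \bigl|1-e^{\rmi v}\cos\phi\bigr|^2=1-2\cos v\cos\phi+\cos^2\phi\le1-\cos^2\phi=\rho^2.
    \]
    Hence $|\Cov(U,U')|\le\rho\int|A||B|w$, and the Cauchy--Schwarz inequality gives the claim.

    \paragraph{Part (c).} The residual $R\coloneqq Z_i-\E[Z_i\mid(Z_j)_{j\ne i}]$ is a linear combination of $Z_1,\ldots,Z_{n+1}$ in which $Z_i$ has coefficient $1$. So $R=\sum_ku_kX_k$ with $u_i-u_{i+1}=1$. Let $P(z)\coloneqq\sum_ku_kz^k$. The coefficient of $z^{i+1}$ in $(1-z)P(z)$ is $-1$, and therefore
    \[
        1\le\Bigl(\int|1-z|\,|P|\Bigr)^2\le\int|P|^2w\cdot\int|1-z|^{1+2H}\le2\Var(R).
    \]
    The last step uses~\eqref{eq:isometry} and Jensen's inequality, with $1+2H\le2$ and $\int|1-z|^2=2$.
\end{proof}

We apply parts (b) and (c) through two general facts, which are proved in Appendix~\ref{app:gaussian}.

\begin{lemma}\label{lem:hyper}
    Let $X$ and $X'$ be jointly Gaussian centered vectors. Suppose that $|\Cov(U,U')|\le\rho\sqrt{\Var(U)\Var(U')}$ for every linear function $U$ of $X$ and every linear function $U'$ of $X'$. Then for all Borel sets $A$ and $B$,
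    \[
        \Pr[X\in A,\ X'\in B]\le\bigl(\Pr[X\in A]\cdot\Pr[X'\in B]\bigr)^{1/(1+\rho)}.
    \]
\end{lemma}

\begin{lemma}\label{lem:smooth}
    Let $D=D_0+s\xi$, where $s>0$, $D_0$ is integrable, and $\xi$ is a standard normal variable independent of $D_0$. Then for every $L\ge1$,
    \[
        \Pr[D>0]\le\frac{5L}{s}\cdot\E[D^+]+e^{-L^2/2}.
    \]
\end{lemma}

\subsection{Construction of the Ledger}

Fix a scale $\sigma>0$, to be chosen later. The state of the ledger consists of heights $h_1,\ldots,h_n\in[-\infty,\infty)$, all initially $-\infty$. Two boundary heights $h_0=h_{n+1}=0$ never change. Let
\[
    Y_j\coloneqq h_j+\sigma Z_j,\qquad
    M_{<i}\coloneqq\max_{0\le j<i}Y_j,\qquad
    M_{>i}\coloneqq\max_{i<j\le n+1}Y_j.
\]
The capacities and the potential are
\begin{equation}\label{eq:capacities}
    a_i\coloneqq\E\bigl[(Y_i-M_{<i})^+\bigr],\qquad
    b_i\coloneqq\E\bigl[(Y_i-M_{>i})^+\bigr],\qquad
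    V\coloneqq\E\Bigl[\max_{0\le j\le n+1}Y_j\Bigr].
\end{equation}
The expectations are over $Z$, so these are deterministic functions of the heights. The initial capacities are zero.

\begin{quote}
    \textbf{Request at cell $i$:} Raise $h_i$ until the larger of the increases in $a_i$ and $b_i$ lies in $[1,2]$. Return the sign of a capacity that increased by at least $1$ ($+$ for $a_i$, and $-$ for $b_i$).
\end{quote}

Such a height exists, since $a_i$ and $b_i$ are continuous nondecreasing functions of $h_i$ that tend to $0$ at $-\infty$ and to $\infty$ at $+\infty$. The analysis holds for any choice of height and sign that fits this description.

Rule (L1) holds by construction. For $j<i$, the capacity $a_j$ does not involve $h_i$, while $b_j$ involves it only through $M_{>j}$, which cannot decrease. The case $j>i$ is symmetric. This verifies (L2).

\begin{lemma}\label{lem:load}
    The load is always at most $2V$. Initially, $V\le C_H\,\sigma n^H$.
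\end{lemma}

\begin{proof}
    Since $(Y_i-M_{<i})^+=\max_{j\le i}Y_j-\max_{j<i}Y_j$ and $Y_0=0$, we have $\sum_{i=1}^na_i=\E[\max_{j\le n}Y_j]\le V$. In the same way, $\sum_{i=1}^nb_i=\E[\max_{j\ge1}Y_j]-\E[Y_{n+1}]\le V$, because $Y_{n+1}$ is centered. Initially $V=\sigma\,\E[Z_{n+1}^+]$, which is bounded by Lemma~\ref{lem:noise}(a).
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:cost}
    For every $L\ge1$, a legal request increases $V$ by at most $4\eta^\beta$, where
    \[
        \eta\coloneqq\frac{32Lc}{\sigma}+e^{-L^2/2}.
    \]
\end{lemma}

\begin{proof}
    Let the request be at cell $i$, and suppose that it raises $h_i$ from $h$ to $h'$, where $h$ may be $-\infty$. Keeping the other heights fixed, write $a(u)$, $b(u)$ and $V(u)$ for the values of $a_i$, $b_i$ and $V$ when $h_i=u$. Define
    \begin{gather*}
        F(u)\coloneqq\Pr[u+\sigma Z_i>M_{<i}],\qquad G(u)\coloneqq\Pr[u+\sigma Z_i>M_{>i}],\\
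        J(u)\coloneqq\Pr[u+\sigma Z_i>M],\qquad\text{where }M\coloneqq\max\{M_{<i},M_{>i}\}.
    \end{gather*}
    Every integrable $D$ satisfies $\E[(y+D)^+]=\int_{-\infty}^y\Pr[u+D>0]\,\rmd u$. Also, $\max_jY_j=M+(Y_i-M)^+$. It follows that
    \begin{equation}\label{eq:rates}
        a(h')-a(h)=\int_h^{h'}\!F\,\rmd u,\qquad
        b(h')-b(h)=\int_h^{h'}\!G\,\rmd u,\qquad
        V(h')-V(h)=\int_h^{h'}\!J\,\rmd u.
    \end{equation}

    \paragraph{The two sides are weakly dependent.} The event defining $F(u)$ says that $u-h_j+\sigma(Z_i-Z_j)>0$ for all $j<i$, so it is determined by $X_1,\ldots,X_i$. Likewise, the event defining $G(u)$ is determined by $X_{i+1},\ldots,X_{n+1}$. Their intersection is the event defining $J(u)$. Put $r\coloneqq1/(1+\rho)$, so that $r\le1$ and $2r-1=\beta$. By Lemmas~\ref{lem:noise}(b) and~\ref{lem:hyper},
    \begin{equation}\label{eq:J}
        J\le(FG)^r=\min\{F,G\}^{\beta}\cdot\min\{F,G\}^{1-r}\max\{F,G\}^r\le\min\{F,G\}^\beta\cdot(F+G).
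    \end{equation}

    \paragraph{One of the two sides is unlikely.} The request is legal, so $a(h)\le2c$ or $b(h)\le2c$. Suppose that $a(h)\le2c$. By (L1), $a(u)\le2c+2\le4c$ for all $u\le h'$. By Lemma~\ref{lem:noise}(c), the variable $D\coloneqq u+\sigma Z_i-M_{<i}$ has the form $D_0+s\xi$. Here $D_0$ is a function of $(Z_j)_{j\ne i}$, $\xi$ is a standard normal variable independent of these, and $s\ge\sigma/\sqrt2$. Since $\E[D^+]=a(u)$ and $5\sqrt2<8$, Lemma~\ref{lem:smooth} gives
    \[
        F(u)\le\frac{8L}{\sigma}\cdot a(u)+e^{-L^2/2}\le\eta.
    \]
    If instead $b(h)\le2c$, the same argument gives $G(u)\le\eta$.

    \paragraph{The cost of the request.} In both cases $\min\{F,G\}\le\eta$ throughout $(h,h']$. By \eqref{eq:rates}, \eqref{eq:J} and (L1),
    \[
        V(h')-V(h)\le\eta^\beta\cdot\bigl(a(h')-a(h)+b(h')-b(h)\bigr)\le4\eta^\beta.\qedhere
    \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ledger}}

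\begin{proof}[Proof of Theorem~\ref{thm:ledger}]
    Take $L\coloneqq\sqrt{(2/\beta)\ln2m}$, so that $L\ge1$ and $e^{-\beta L^2/2}=1/(2m)$. Since $\beta\le1$, we have $\eta^\beta\le32(Lc/\sigma)^\beta+1/(2m)$. By Lemmas~\ref{lem:load} and~\ref{lem:cost}, the load after at most $m$ requests is at most
    \[
        2V\le C_H\,\sigma n^H+256\,m\,(Lc/\sigma)^\beta+4.
    \]
    Choose $\sigma$ so that $\sigma^{1+\beta}=m(Lc)^\beta n^{-H}$. Using $\gamma=1/(1+\beta)$ and $\beta\gamma=1-\gamma$, we get
    \[
        \sigma n^H=m(Lc/\sigma)^\beta=m^\gamma\bigl(Lc\,n^H\bigr)^{1-\gamma}\ge1.
    \]
    This gives the stated bound.
\end{proof}

\section{Proof of the Calibration Bound}\label{sec:upper}

Throughout this section, $H=H_0$, $\gamma=\gamma_0$ and $T\ge2$. We first describe a rule that turns a hint $\mu_t\in[0,1]$ into a prediction. We then bound its error when the hints are accurate, and finally show how to generate accurate hints.

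\subsection{Forecasting from Hints}\label{sec:rule}

\paragraph{Cells and ledgers.} The \emph{levels} are $N=1,2,4,\ldots,N_{\max}$, where $N_{\max}$ is the least power of two that is at least $\sqrt T$. Level $N$ has the cells $[(i-1)/N,i/N)$ for $i\in[N]$, with the point $1$ added to the last cell. For $N\ge2$, the \emph{parent} of a cell is the cell of level $N/2$ that contains it.

Split the cells of level $N$ into three classes according to $i\bmod3$. Each nonempty class, ordered from left to right, is managed by its own ledger from Theorem~\ref{thm:ledger}, with $c=N^2$ and $m=T$. We write $a_I$ and $b_I$ for the capacities of cell $I$.

\paragraph{Accounts.} The $i$-th cell $I$ of level $N$ has two \emph{accounts}, $(I,+)$ and $(I,-)$. Their \emph{values} are
\[
    v_{(I,+)}\coloneqq\max\Bigl\{0,\frac{i-2}{N}\Bigr\},\qquad
    v_{(I,-)}\coloneqq\min\Bigl\{1,\frac{i+1}{N}\Bigr\}.
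\]
Let $N_k$ denote the level of account $k$. There are fewer than $4N_{\max}\le8\sqrt T$ accounts. Each step is \emph{charged} to one account $k$, and the prediction in that step is $p_t=v_k$. The \emph{balance} $e_k$ is the sum of $x_t-v_k$ over the steps charged to $k$ so far. By the triangle inequality, the final balances satisfy
\begin{equation}\label{eq:balances}
    \ECE(x,p)\le\sum_k|e_k|.
\end{equation}

\paragraph{The rule.} Call a cell $I$ of level $N$ \emph{admissible} if $\min\{a_I,b_I\}\le2N^2$ and, in case $N\ge2$, its parent $I'$ has $\min\{a_{I'},b_{I'}\}\ge(N/2)^2$. Given the hint $\mu_t$, the forecaster acts as follows.
\begin{quote}
    \textbf{Repair:} If some account $k$ has $e_k>1$ and $v_k\ge\mu_t+1/N_k$, or has $e_k<-1$ and $v_k\le\mu_t-1/N_k$, charge the step to the first such account in a fixed order. The ledgers are not touched.

    \textbf{Deposit:} Otherwise, take an admissible cell $I$ that contains $\mu_t$. Make a request at $I$, obtain a sign $s$, and charge the step to $(I,s)$.
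\end{quote}

An admissible cell containing $\mu_t$ always exists. By (L1) and (L2), no capacity exceeds $2T\le2N_{\max}^2$. So there is a coarsest cell $I\ni\mu_t$ with $\min\{a_I,b_I\}\le2N^2$, and this cell is admissible. Every request is legal, and every ledger receives at most $T$ requests.

Let $\Load_N$ be the total final load of the ledgers of level $N$. Theorem~\ref{thm:ledger} and Equation~\eqref{eq:H0} give
\begin{equation}\label{eq:level-load}
    \Load_N=O\Bigl(T^\gamma\cdot N^{(2+H)(1-\gamma)}\cdot\log T\Bigr)=O\bigl(N\cdot T^\gamma\log T\bigr).
\end{equation}

\subsection{The Error under Accurate Hints}

\begin{definition}[Accurate Hints]
    Let $\Lambda\ge1$. The hints $\mu_1,\ldots,\mu_T$ are \emph{$\Lambda$-accurate} if, for every account $k$ and every $\tau\in[T]$, the set $\T$ of steps $t\ge\tau$ charged to $k$ satisfies
    \[
        \Bigl|\sum_{t\in\T}(x_t-\mu_t)\Bigr|\le\frac{|\T|}{N_k}+\Lambda N_k.
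    \]
\end{definition}

The following lemma shows that every large balance is backed by capacity.

\begin{lemma}\label{lem:account}
    Suppose that the hints are $\Lambda$-accurate. Let $k$ be an account of a cell $I$ of level $N$, and suppose that $|e_k|>1$ after step $T$. Then, after step $T$:
    \begin{itemize}
        \item[(a)] if $N\ge2$, the parent $I'$ of $I$ has $a_{I'}+b_{I'}\ge N^2/4$;
        \item[(b)] $|e_k|\le2+\Lambda N+3(a_I+b_I)/N$.
    \end{itemize}
\end{lemma}

\begin{proof}
    We treat the case $e_k>1$. The case $e_k<-1$ follows by exchanging left with right, $+$ with $-$, and $a$ with $b$.

    Let $\tau$ be the last step at whose start $e_k\le1$. A step changes a balance by at most $1$. So step $\tau$ is charged to $k$, starts with $e_k\in(0,1]$, and ends with $e_k\le2$. In particular, it is a deposit. Every later step starts with $e_k>1$.

    \paragraph{The capacities are protected.} Let $K$ be $I$ or its parent. We claim that $a_K$ does not decrease in any step $t>\tau$. By (L1) and (L2), a decrease requires a deposit at a cell that belongs to the ledger of $K$ and lies to the left of $K$. That cell contains $\mu_t$, and it is separated from $K$ by at least two cells of width at least $1/N$. If $\ell$ is the left endpoint of $I$, this gives $\mu_t\le\ell-2/N$. Both accounts of $I$ have value at least $\ell-1/N$, so $v_k\ge\mu_t+1/N$. Since $e_k>1$, a repair is available in step $t$. Hence step $t$ is not a deposit, which proves the claim.

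    \paragraph{Part (a).} The cell $I$ is admissible at the start of step $\tau$, so $a_{I'}\ge N^2/4$ at that time. Step $\tau$ does not touch the ledger of $I'$, and by the claim $a_{I'}$ does not decrease afterwards.

    \paragraph{Part (b).} Let $\T$ be the set of steps $t>\tau$ charged to $k$. Each $t\in\T$ is of one of three kinds.
    \begin{itemize}
        \item Step $t$ is a repair. As $e_k>1$, we have $\mu_t-v_k\le-1/N$.
        \item Step $t$ is a deposit and $k=(I,-)$. An account with value $1$ never has a positive balance, so $v_k<1$. Thus $v_k$ exceeds the right endpoint of $I$ by $1/N$, and again $\mu_t-v_k\le-1/N$.
        \item Step $t$ is a deposit and $k=(I,+)$. Then $\mu_t-v_k\le2/N$, and the step increases $a_I$ by at least $1$.
    \end{itemize}
    By the claim, the number of steps of the third kind is at most the final value of $a_I$. Hence $\sum_{t\in\T}(\mu_t-v_k)\le(3a_I-|\T|)/N$. Since the hints are accurate,
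    \[
        e_k\le2+\sum_{t\in\T}(x_t-\mu_t)+\sum_{t\in\T}(\mu_t-v_k)\le2+\Lambda N+\frac{3a_I}{N}.\qedhere
    \]
\end{proof}

\begin{lemma}\label{lem:error}
    If the hints are $\Lambda$-accurate, then $\ECE(x,p)=O(\Lambda\,T^\gamma\log^2T)$.
\end{lemma}

\begin{proof}
    Call an account \emph{large} if its final balance has absolute value greater than $1$. The other accounts contribute at most $8\sqrt T\le8T^\gamma$ to~\eqref{eq:balances}.

    Fix a level $N\ge2$. At most $4\,\Load_{N/2}/N^2$ cells $I'$ of level $N/2$ have $a_{I'}+b_{I'}\ge N^2/4$, and the two children of each have four accounts in total. By Lemma~\ref{lem:account}(a), level $N$ has at most $16\,\Load_{N/2}/N^2$ large accounts. By Lemma~\ref{lem:account}(b) and~\eqref{eq:level-load}, they contribute at most
    \[
        (2+\Lambda N)\cdot\frac{16\,\Load_{N/2}}{N^2}+\frac{6\,\Load_N}{N}=O\bigl(\Lambda\,T^\gamma\log T\bigr).
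    \]
    The two accounts of level $1$ contribute at most $2(2+\Lambda)+6\,\Load_1$, which obeys the same bound. There are $O(\log T)$ levels.
\end{proof}

\subsection{Generating Accurate Hints}

\begin{lemma}\label{lem:hints}
    Let $\Lambda\coloneqq2\ln(27\,T^{5/2})$. The forecaster can choose hints in $\{0,1/T,\ldots,1\}$ online so that, against every adversary, they are $\Lambda$-accurate with probability at least $1-1/T$.
\end{lemma}

\begin{proof}
    For each account $k$, sign $s\in\{\pm1\}$ and time $\tau\in[T]$, keep a weight $\omega_{k,s,\tau}$, initially $1$. In every step $t\ge\tau$ that is charged to $k$, multiply this weight by
    \[
        1+\frac{s\,(x_t-\mu_t)}{2N_k}\in\Bigl[\frac12,\frac32\Bigr].
    \]
    Let $W_t$ be the total weight after step $t$. Then $W_0\le16\,T^{3/2}$.

    \paragraph{Choice of the hint.} At the start of step $t$, simulate the rule of Section~\ref{sec:rule} on each grid point $\mu$. Record the account $k=k_t(\mu)$ that it would charge, along with the ledger update, if any. Only the update for the hint that is eventually drawn will be carried out. Using the current weights, define
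    \[
        g_t(\mu)\coloneqq\frac1{2N_k}\sum_{\tau\le t}\bigl(\omega_{k,+1,\tau}-\omega_{k,-1,\tau}\bigr),\qquad k=k_t(\mu).
    \]
    Then $W_t-W_{t-1}=g_t(\mu_t)(x_t-\mu_t)$ and $|g_t|\le W_{t-1}/2$.

    If $g_t(0)\le0$, take $\mu_t=0$. Otherwise, if $g_t(1)\ge0$, take $\mu_t=1$. In both cases $W_t\le W_{t-1}$. In the remaining case there are adjacent grid points $\mu$ and $\mu+1/T$ with $g_t(\mu)>0\ge g_t(\mu+1/T)$. Draw $\mu_t$ from these two points, with probabilities chosen so that $\E[g_t(\mu_t)]=0$. The outcome $x_t$ is chosen without seeing this draw. So, conditionally on the past and on $x_t$,
    \[
        \E[W_t-W_{t-1}]=(x_t-\mu)\,\E[g_t(\mu_t)]-\E[g_t(\mu_t)(\mu_t-\mu)]\le\frac{W_{t-1}}{2T}.
    \]

    \paragraph{Accuracy.} It follows that $\E[W_T]\le e^{1/2}W_0\le27\,T^{3/2}$. By Markov's inequality, $\ln W_T\le\Lambda/2$ with probability at least $1-1/T$. Suppose that this happens. Fix $k$, $s$ and $\tau$, and let $\T$ be the set of steps $t\ge\tau$ charged to $k$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
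    \[
        \frac{s}{2N_k}\sum_{t\in\T}(x_t-\mu_t)-\frac{|\T|}{4N_k^2}\le\ln\omega_{k,s,\tau}\le\frac\Lambda2.
    \]
    Multiplying by $2N_k$ and using both values of $s$ shows that the hints are $\Lambda$-accurate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:error} and~\ref{lem:hints} already give the error bound for a forecaster that evaluates the expectations in~\eqref{eq:capacities} exactly. The last lemma, proved in Appendix~\ref{app:efficient}, shows that sampling suffices.

\begin{lemma}\label{lem:efficient}
    The rule of Section~\ref{sec:rule}, including the simulations in the proof of Lemma~\ref{lem:hints}, has a randomized implementation that runs in time polynomial in $T$. With probability at least $1-1/T$, every cell that it selects is admissible and every request is answered as specified.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
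    Run this implementation with the hints of Lemma~\ref{lem:hints}. In each step, all simulations are completed before the hint is drawn. The proof of Lemma~\ref{lem:hints} therefore applies, with their results counted as part of the past. With probability at least $1-2/T$, the implementation makes no mistake and the hints are $O(\log T)$-accurate. In that case, Lemma~\ref{lem:error} gives $\ECE(x,p)=O(T^{\gamma_0}\log^3T)$. Since $\ECE(x,p)\le T$ always, the failure event adds at most $2$ to the expectation. Finally, Section~\ref{sec:prelim} shows that $\gamma_0<0.5906$.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:ledger}}\label{app:gaussian}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
    Choose orthonormal bases for the linear spans of the coordinates of $X$ and of $X'$. Add independent standard normal variables to the smaller basis so that both have the same size $d$. By the singular value decomposition of the cross-covariance matrix, the two bases can be rotated to $\xi=(\xi_1,\ldots,\xi_d)$ and $\xi'=(\xi'_1,\ldots,\xi'_d)$ so that the pairs $(\xi_j,\xi'_j)$ are independent and have nonnegative correlations. By the hypothesis, these correlations are at most $\rho$.

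    We show by induction on $d$ that~\eqref{eq:nelson} holds for these vectors. Write $\|\cdot\|$ for the $L^{1+\rho}$ norm under the standard Gaussian measure. Let $\bar f(y)\coloneqq\|f(y,\cdot)\|$ and $\bar g(y)\coloneqq\|g(y,\cdot)\|$, where $y$ is the first coordinate. Condition on $(\xi_1,\xi'_1)$ and apply the induction hypothesis, and then apply~\eqref{eq:nelson} to the first pair:
    \[
        \E[f(\xi)g(\xi')]\le\E[\bar f(\xi_1)\bar g(\xi'_1)]\le\|\bar f\|\cdot\|\bar g\|=\|f\|\cdot\|g\|.
    \]
    Since $X$ is a function of $\xi$ and $X'$ is a function of $\xi'$, we may take $f$ and $g$ to be the indicators of $X\in A$ and $X'\in B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
    By conditioning on $D_0$, we may assume that $D_0=sz$ is constant. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $\Pr[D>0]=\Phi(z)$ and $\E[D^+]=s\int_0^\infty\Phi(z-u)\,\rmd u$.

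    For $0\le u\le1/L$ and $y\ge-L$, we have $\varphi(y-u)=\varphi(y)e^{yu-u^2/2}\ge e^{-3/2}\varphi(y)$. Integrating over $y\in[-L,z]$ gives
    \[
        \Phi(z-u)\ge e^{-3/2}\bigl(\Phi(z)-\Phi(-L)\bigr).
    \]
    This also holds when $z<-L$, since the right-hand side is then negative. Integrating over $u\in[0,1/L]$ gives $\E[D^+]\ge(s/L)\,e^{-3/2}(\Phi(z)-\Phi(-L))$. The lemma follows from $e^{3/2}<5$ and $\Phi(-L)\le e^{-L^2/2}$.
\end{proof}

\section{Proof for Section~\ref{sec:upper}}\label{app:efficient}

We count each real arithmetic operation, evaluation of an elementary function, and standard normal or uniform sample as one operation. The constants $H_0$ and $\Var(X_1)$ are built into the algorithm.

\begin{proof}[Proof of Lemma~\ref{lem:efficient}]
    In every ledger, $n$, $\sigma$ and $\max_j\Var(Z_j)$ are bounded by a polynomial in $T$. So is $V$, as long as all earlier requests were answered correctly.

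    \paragraph{Estimating a capacity.} With $\delta=1/2-H$, the covariances $r_k=\Cov(X_j,X_{j+k})$ satisfy $r_k=r_{k-1}(k-1-\delta)/(k+\delta)$~\cite{Hos81}. Hence $Z$ can be sampled in polynomial time by a Cholesky factorization. For any heights, $(Y_i-M_{<i})^+$ and $(Y_i-M_{>i})^+$ are $2\sigma$-Lipschitz functions of $Z$ in the maximum norm. Their variances are thus at most $4\sigma^2\,\E\|Z\|_\infty^2$, which is polynomial in $T$. By Chebyshev's inequality, polynomially many fresh samples estimate a capacity to within $1/20$, with any prescribed inverse-polynomial failure probability. The procedures below use polynomially many estimates in total. So we can make all of them correct with probability at least $1-1/T$, and we assume that they are.

    \paragraph{Selecting a cell.} Take the coarsest cell containing the hint whose estimated $\min\{a_I,b_I\}$ is at most $\frac32N^2$. If there is none, take the cell of level $N_{\max}$ containing the hint. In either case the true minimum is at most $2N^2$. If the cell has a parent, the parent was rejected, so its true minimum is at least $\frac32(N/2)^2-\frac1{20}\ge(N/2)^2$. The selected cell is therefore admissible.

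    \paragraph{Answering a request.} Use the notation $a(u),b(u)$ from the proof of Lemma~\ref{lem:cost}, and let $h$ and $V$ be the current height of cell $i$ and the current potential. Both functions are $1$-Lipschitz. Since $(y-R)^+\le y^2/(4R)$ for $R>0$, comparison with the boundary cells gives
    \[
        a(-R)\le\frac{\sigma^2\Var(Z_i)}{4R},\qquad b(-R)\le\frac{\sigma^2\Var(Z_i-Z_{n+1})}{4R}.
    \]
    Also, $h\le V$, $a(h)\le V$ and $a(R)\ge R-V$. So for a suitable $R$ that is polynomial in $T$, both capacities are at most $1$ at height $-R$, while $a(R)-a(h)\ge2$.

    Scan the heights from $\max\{h,-R\}$ up to $R$ in steps of $1/4$, estimating the increases of both capacities to within $1/10$. Stop when an estimated increase first reaches $5/4$, and return the corresponding sign. The scan does not stop at its first point, and it has stopped by its last. At the stopping point, the true increase for the returned sign is at least $1.15$. At the previous point both true increases were below $1.35$, so both are now below $1.6$. The request is thus answered as specified.

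    If an incorrect estimate lets a scan finish without stopping, return an arbitrary sign. The running time is then polynomial in all cases.
\end{proof}

\end{document}
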